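# How Uncertainty about Unaffected People Restores Approximate Independence for Small Additions in Population Economics

Claude

*Autonomous unpublished manuscript*

## Abstract

Giving up the independence axiom is the usual way out of the dilemma between the repugnant and sadistic conclusions. This study shows how little that achieves when the number of unaffected people is uncertain. Consider any social welfare ordering satisfying anonymity, strong Pareto, Pigou-Dalton transfer, and a minimal form of negative expansion. Let the added and the uncertain lives lie on a finite grid of well-being levels. Suppose the number of unaffected people at every level is smoothly uncertain on a scale $\sigma$, for example independently Poisson with variance of order $\sigma^2$. Then every fixed quantile of the outcome ranks additions of $o(\sigma)$ people approximately as a critical-level generalized utilitarian ordering does. The same holds for expected value if a tail ratio of the value function is bounded. Consequently, three judgments that reject a repugnant addition, a sadistic addition, and a form of fragility cannot hold together for small additions. The scale $\sigma$ is sharp. Under Poisson uncertainty, expected value can meet all three judgments at a small scale $t$, but the least tail ratio that allows this is $\exp(\Theta(\sigma^2/t^2))$. Finally, one continuous ordering shows that a known unaffected population, however large, does not force additivity.

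## 1. Introduction

Since Parfit (1984), many population principles have been designed so that the value of new lives depends on the lives of unaffected people. Averagism is the simplest example. Consider the following two groups.

$$v=\underbrace{(1,\ldots,1)}_{10\text{ individuals}},\qquad s=(-1).$$

Taken alone, $v$ is better than $s$ according to averagism. Now suppose that one of the groups will be added to $N$ unaffected people whose average well-being is 5. Adding $v$ lowers the average by $40/(N+10)$, while adding $s$ lowers it by $6/(N+1)$. For large $N$, averagism therefore behaves like critical-level utilitarianism with critical level 5, and it makes the sadistic choice. It rejects the *independence* axiom, which says that unaffected people do not matter to a comparison. Yet it ends up imitating a principle that satisfies this axiom.

One may hope that a better designed ordering would avoid this fate. Sakamoto (2025) shows that the repugnant and sadistic conclusions can both be avoided under standard axioms, but finds the resulting orderings too fragile: one bad life can ruin an enormous happy population. He also identifies independence with the strong avoidance of a weak sadistic conclusion, and shows that under mild conditions it leads to the weak repugnant conclusion. This leaves two classes of candidates. The first keeps independence, as does the critical-level generalized utilitarianism of Blackorby and Donaldson (1984). The second gives it up. Sakamoto leaves the choice between them open.

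The closest earlier result is due to Tarsney and Thomas (2024). They show that several families of non-additive principles converge to additive ones as a *known* unaffected population grows. Their families include average, variable-value, and differentiable two-factor egalitarian views, and their proofs use the formulas that define these views. Spears and Budolfson (2021) show that a broad class of orderings accepts a repugnant addition against *some* unaffected population. Sakamoto objects that their sign axioms exclude many acceptable orderings. Neither result covers an arbitrary ordering in the second class.

The aim of this study is to cover such orderings, with no assumption of continuity or functional form. The key is that nobody knows exactly how many unaffected people there are. The main contributions are as follows. Throughout, the added and the uncertain lives lie on a finite grid, and the uncertainty is *diffuse on a scale $\sigma$* in the sense of Section 2.

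Firstly, for additions much smaller than $\sigma$, the second class approximately collapses into the first. This holds for every ordering satisfying four basic axioms when risk is evaluated by a quantile (Theorem 2). It holds for expected value unless a tail ratio of the value function is large (Theorem 1). The error bounds are uniform over orderings.

Secondly, this yields a new kind of impossibility theorem (Theorem 3). Arrhenius (2000, 2011) imposes his non-sadism conditions against every unaffected population. Here, three judgments about additions to a *single* uncertain population are already inconsistent for all these orderings.

Thirdly, the limits of these results are determined up to constants (Theorems 4 and 5). Additivity can fail once additions reach the order of $\sigma$. Under Poisson uncertainty, escaping at a smaller scale requires an exponentially large tail ratio, whose exponent I identify. Moreover, one fixed ordering stays far from additive against every known population. Hence the convergence found by Tarsney and Thomas does not follow from the basic axioms alone.[1]

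Section 2 introduces the axioms and the model of uncertainty. Section 3 states and proves the theorems. Section 4 concludes with the remaining issues.

[1] That background noise can impose linear rankings is known in decision theory; see Pomatto et al. (2020) and Tarsney (2020) on stochastic dominance. The marginal values used below resemble the local utilities of Machina (1982), although differentiability is not assumed here. Poisson population uncertainty follows Myerson (1998), and quantile evaluation follows Manski (1988).

## 2. Basic Definitions and Axioms

A *profile* is a finite non-empty list of real well-being levels. I write $|u|$ for the size of $u$, $(u,v)$ for concatenation, and $n*x$ for $n$ individuals at level $x$. A *social welfare ordering* (SWO) is a complete and transitive relation $\succcurlyeq$ on profiles.

***Anonymity.*** If $v$ is a permutation of $u$, then $u\sim v$.

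***Strong Pareto.*** If $|u|=|v|$, $u_i\ge v_i$ for all $i$, and $u\neq v$, then $u\succ v$.

***Pigou-Dalton Transfer.*** If $u$ arises from $v$ by a transfer of well-being from $i$ to $j$, and $u_i\ge u_j$, then $u\succcurlyeq v$.

***Minimal Negative Expansion.*** If $x<0$ and $u_i\ge x$ for all $i$, then $u\succcurlyeq(u,x)$.

The last axiom weakens the negative expansion principle of Blackorby et al. (2005). It only says that a society is not improved by a new person whose life is both bad and no better than anyone else's. An SWO satisfying these four axioms is called *admissible*. Examples are averagism, critical-level and rank-discounted utilitarianism with non-negative critical levels, and the orderings in Theorems 2 and 3 of Sakamoto (2025).

The next axiom is never assumed, but the examples in Theorems 4 and 5 satisfy it.

***Extended Continuity.*** For every $u$ and $n$, the upper and lower contour sets of $u$ in $\mathbb R^n$ are closed.

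Fix integers $a\le-1$ and $b\ge3$, and let $L=\{a,a+1,\ldots,b\}$. The unit of well-being may be as small as desired. An *addition* is a possibly empty list of levels in $L$, identified with its vector of headcounts in $\mathbb Z_+^L$. The vector $e_x$ represents one person at level $x$.

A *background* is a random profile $B=(z,K)$ of unaffected people. Here $z$ is a fixed profile with all levels at least $a$, and $K$ is a random vector in $\mathbb Z_+^L$. The background is *known* if $K$ is constant. The possible outcomes lie in the countable set $X=\{(z,n):n\in\mathbb Z_+^L\}$.

For a function $F$ on $\mathbb Z_+^L$, let $D_xF(n)=F(n+e_x)-F(n)$. Write $\operatorname{sd}$ for standard deviation, and let $\sigma,A\ge1$.

***Diffuse Background.*** $B$ is *$(\sigma,A)$-diffuse* if $K$ has full support and finite variances and, for all $x,y\in L$ and all $F$ such that $F(K)$ has finite variance,

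$$|E\,D_xF(K)|\le\frac A\sigma\operatorname{sd}F(K),\qquad |E\,D_xD_yF(K)|\le\frac A{\sigma^2}\operatorname{sd}F(K),\tag{D1}$$

$$E|F(K)-EF(K)|\le A\sigma\max_{x\in L}E|D_xF(K)|.\tag{D2}$$

Condition (D1) says that the distribution of headcounts is smooth on the scale $\sigma$. Condition (D2) says that it is not spread much more widely than $\sigma$ and has no gaps. Neither condition refers to an ordering.

Fix $\Lambda\ge1$. I call $B$ *Poisson with scale $\sigma$* if the $K_x$ are independent Poisson variables with means $\lambda_x\in[\sigma^2,\Lambda\sigma^2]$. Lemma 1 shows that such backgrounds are diffuse.

There are two familiar ways to rank additions to an uncertain background.

***Expected Value.*** Let $W$ be any real function representing $\succcurlyeq$ on $X$, called a *value function*. One exists because $X$ is countable. Additions are ranked by $V(v)=E\,W(B,v)$. For a diffuse background, the *tail ratio* for additions of size at most $r$ is

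$$\kappa_r=\frac{\max_{|v|\le r}\operatorname{sd}W(B,v)}{E|W(B)-EW(B)|}\ \ge1 .$$

The variances here are assumed finite, and the denominator is positive by Strong Pareto. The ratio is large when improbable backgrounds carry extreme values.

***Quantile Evaluation.*** Fix $p\in(0,1)$, and let $P_w(v)=\Pr[(B,v)\succcurlyeq w]$ for $w\in X$. Write $v\succcurlyeq_p s$ if $P_w(s)\ge p$ implies $P_w(v)\ge p$ for every $w\in X$.

Thus $v\succcurlyeq_p s$ if $v$ secures, with probability $p$, every benchmark that $s$ secures. This relation is complete and transitive, because the sets of secured benchmarks are nested. It uses nothing but the SWO. For a known background, both methods simply compare $(B,v)$ with $(B,s)$.

A *critical-level function* is a strictly increasing concave $g:\mathbb R\to\mathbb R$ that vanishes at some level $c\ge a$. Critical-level generalized utilitarianism ranks additions by

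$$G(v)=\sum_i g(v_i).$$

For a function $g$ on $L$, put $\|g\|=\max_{x\in L}|g(x)|$.

Finally, I define three judgments about additions. Think of $b$ as an excellent life, of 1 and 2 as lives barely worth living, and of $a$ as a terrible life. Fix integers $q\ge3-a$ and $m\ge7qb$. A positive integer $t$ sets the *scale* of the judgments.

***No Repugnant Addition.*** Adding $qt*b$ is strictly better than adding $(mt*2,\ t*a)$.

***No Sadistic Addition.*** Adding $mt*1$ is strictly better than adding $t*a$.

***Non-Fragility.*** Adding $(qt*b,\ t*a)$ is strictly better than adding nobody.

The first two are instances of conditions in the style of Arrhenius (2011). The third says that $q$ excellent lives can outweigh one terrible life, where $q$ may be as large as one likes.

Below, $C$ denotes a sufficiently large constant that may change from line to line. It depends at most on $a,b,A,\Lambda,p,q,m$. It never depends on the ordering, the value function, $z$, $\sigma$, $r$, or $t$.

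## 3. Additivity, Impossibility, and Possibility Theorems

I begin with two examples of diffuse backgrounds. If $N$ is the expected number of uncertain people, then $\sigma$ is of order $\sqrt N$ in the first example and of order $N$ in the second.

**Lemma 1.** *There is a constant $A$, depending only on $|L|$ and $\Lambda$, such that the following backgrounds are $(\sigma,A)$-diffuse.*

*(i) Poisson backgrounds with scale $\sigma\ge1$.*

*(ii) Backgrounds whose headcounts are independent with the negative binomial law $\rho(n)=\binom{n+4}{4}\pi^5(1-\pi)^n$, where $\pi=1/\sigma$ and $\sigma\ge2$.*

Proof. Let $J$ be one headcount, with mass function $\rho$ extended by zero to negative integers. Put

$$\ell(n)=\frac{\rho(n-1)}{\rho(n)}-1,\qquad \ell^{(2)}(n)=\frac{\rho(n-2)-2\rho(n-1)+\rho(n)}{\rho(n)}.$$

Both have mean zero. Shifting the index of summation gives $E\,D_xF(K)=E[F(K)\ell_x(K_x)]$. For $D_xD_xF$ the weight is $\ell_x^{(2)}(K_x)$, and for $D_xD_yF$ with $x\ne y$ it is $\ell_x(K_x)\ell_y(K_y)$. By the Cauchy-Schwarz inequality, (D1) follows once $E\ell^2=O(\sigma^{-2})$ and $E(\ell^{(2)})^2=O(\sigma^{-4})$.

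For a Poisson law with mean $\lambda$, these moments are $1/\lambda$ and $2/\lambda^2$. In case (ii),

$$\ell(n)=\frac{\pi-\frac4{n+4}}{1-\pi},\qquad \ell^{(2)}(n)=\frac{\frac{12}{(n+3)(n+4)}-\frac{8\pi}{n+4}+\pi^2}{(1-\pi)^2}.$$

Since $\binom{n+4}4\le(n+3)^4/24$, we have $E(J+3)^{-4}\le\pi^4/24$. This gives both bounds.

For (D2), I use a standard isoperimetric argument (compare Bobkov and Houdré 1997). For an independent copy $J'$ and any function $f$,

$$E|f(J)-f(J')|\le2\sum_n|f(n+1)-f(n)|\Pr[J\le n]\Pr[J>n].$$

Both laws are log-concave. Hence $\rho(n)/\Pr[J\ge n]$ is non-decreasing and $\rho(n)/\Pr[J\le n]$ is non-increasing. Comparing $n$ with the mode gives $\Pr[J\le n]\Pr[J>n]\le\rho(n)/\max\rho$. Since $\operatorname{sd}J=O(\sigma)$, Chebyshev's inequality gives $1/\max\rho=O(\sigma)$. Therefore

$$E|f(J)-f(J')|\le O(\sigma)\,E|f(J+1)-f(J)|.$$

Finally, $E|F(K)-EF(K)|\le E|F(K)-F(K')|$ for an independent copy $K'$. Replacing the coordinates of $K$ by those of $K'$ one at a time proves (D2). ∎

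The next lemma is where the ethical axioms enter. Call $F$ *monotone* if $(z,n)\succcurlyeq(z,n')$ implies $F(n)\ge F(n')$. Value functions and indicators of upper contour sets are monotone. For such an $F$, put

$$V(v)=EF(K+v),\qquad \gamma_u(x)=V(u+e_x)-V(u),\qquad\gamma=\gamma_\emptyset .$$

Thus $\gamma(x)$ is the marginal value of one life at level $x$.

**Lemma 2.** *Let $\succcurlyeq$ be admissible, $F$ monotone, and $r\ge2$. Suppose $F(K+v)$ is integrable for $|v|\le r$. Let $\eta$ be the maximum of $|D_xD_yV(u)|$ over $x,y\in L$ and $|u|\le r-2$.*

*(i) If $|u|<r$, then $E|D_xF(K+u)|\le3\|\gamma_u\|$ for every $x\in L$.*

*(ii) Let $g$ be the least concave majorant of $\gamma$ on $[a,b]$. Then $g$ is non-decreasing, $g(a)\le0$, $\|g\|=\|\gamma\|$, and*

$$|V(v)-V(\emptyset)-G(v)|\le2\eta|v|^2\qquad\text{for }|v|\le r.$$

Proof. Minimal Negative Expansion gives $D_aF\le0$ pointwise, and Strong Pareto makes $D_xF$ non-decreasing in $x$. Hence

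$$|D_xF|\le-D_aF+(D_xF-D_aF)\le D_bF-2D_aF.$$

Taking expectations proves (i). Also, $\gamma$ is non-decreasing with $\gamma(a)\le0$, and $g$ agrees with $\gamma$ at $a$ and $b$. This gives the first three assertions of (ii).

Adding people one at a time yields $\|\gamma_u-\gamma\|\le\eta|u|$ for $|u|<r$. Therefore

$$\Big|V(v)-V(\emptyset)-\sum_i\gamma(v_i)\Big|\le\tfrac12\eta|v|(|v|-1).$$

Pigou-Dalton Transfer gives $V(2e_x)\ge V(e_{x-d}+e_{x+d})$ whenever $x\pm d\in L$. It follows that

$$\gamma(x-d)+\gamma(x+d)\le2\gamma(x)+2\eta.$$

It remains to pass from approximate to exact concavity, as in Ng and Nikodem (1993). Suppose $g-\gamma$ attains its maximum $\Delta>0$ on $L$ at $x$. Then $x$ lies between two consecutive points at which $g=\gamma$, and $g$ is affine between them. Let $d$ be the distance from $x$ to the nearer of these points. The last inequality gives

$$2\Delta\le(g-\gamma)(x-d)+(g-\gamma)(x+d)+2\eta\le\Delta+2\eta.$$

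Thus $\Delta\le2\eta$. The total error is at most $\frac12\eta|v|(|v|-1)+2\eta|v|\le2\eta|v|^2$. ∎

Smoothness alone would make $\eta$ small, but the marginal values might be equally small. Part (i), together with (D2), excludes this possibility and leads to the first main result.

**Theorem 1.** *Let $W$ be a value function of an admissible SWO, let $B$ be $(\sigma,A)$-diffuse, and let $\kappa=\kappa_r$ be finite for some $r\ge2$. There is a critical-level function $g$ such that, for every addition with $|v|\le r$,*

$$|V(v)-V(\emptyset)-G(v)|\le6A^2\kappa\,\frac{|v|^2}{\sigma}\,\|g\|.$$

*If $B$ is Poisson with scale $\sigma$ and $r\sqrt{1+\log\kappa}\le\sigma/42$, then the factor $6A^2\kappa$ can be replaced by $C\sqrt{1+\log\kappa}$.*

Proof. Apply Lemma 2 to $F(n)=W(z,n)$. By Strong Pareto, $\gamma$ is strictly increasing, and hence so is $g$. Extending its first and last affine pieces to $\mathbb R$ gives a critical-level function.

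Put $M=E|F(K)-EF(K)|$. By (D2) and Lemma 2(i),

$$M\le3A\sigma\|g\|.\tag{1}$$

By (D1), applied to $F(\cdot+u)$, we have $\eta\le A\kappa M/\sigma^2\le3A^2\kappa\|g\|/\sigma$. Lemma 2(ii) proves the first assertion.

Now let $B$ be Poisson. Put $\omega=\sqrt{48(1+\log\kappa)}$ and $\tau=\omega/\sigma$. The hypothesis gives $3\tau r\le1/2$, and we also have $\tau\lambda_x\ge2$. Fix $x,y\in L$ and $|u|\le r-2$, and write

$$H(n)=F(n+u)-V(u),\qquad \ell_x=K_x/\lambda_x-1.$$

The Poisson identity $Ef(K+e_x)=E[f(K)(1+\ell_x)]$ gives

$$D_xD_yV(u)=E[D_yH(K)\,\ell_x].$$

Split $\ell_x=\bar\ell+\psi(K)$, where $\bar\ell$ is the point of $[-\tau,\tau]$ nearest to $\ell_x$. By Lemma 2(i), the contribution of $\bar\ell$ is at most $3\tau\|\gamma_u\|\le3\tau(\|g\|+r\eta)$ in absolute value.

For the remainder, a second use of the Poisson identity gives $E[D_yH(K)\psi(K)]=E[H(K)Z]$, where

$$Z=\psi(K)\ell_y+\big(\psi(K-e_y)-\psi(K)\big)(1+\ell_y).$$

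We have $|Z|\le|\ell_x\ell_y|+(1+\ell_y)/\lambda_x$. The eighth central moment of a Poisson law with mean $\lambda\ge1$ is $O(\lambda^4)$, so $(EZ^4)^{1/4}\le C/\sigma^2$.

Moreover, $Z=0$ unless $|K_x-\lambda_x|>\tau\lambda_x-1\ge\tau\lambda_x/2$. By the Chernoff bound, this event has probability at most

$$2\exp(-\tau^2\lambda_x/12)\le2\exp(-\omega^2/12)\le2\kappa^{-4}.$$

Hölder's inequality now gives $(EZ^2)^{1/2}\le C/(\kappa\sigma^2)$. Since $\operatorname{sd}H(K)\le\kappa M$, inequality (1) yields $|E[H(K)Z]|\le C\|g\|/\sigma$.

Maximizing over $x,y,u$, we obtain

$$\eta\le3\tau\|g\|+\eta/2+C\|g\|/\sigma.$$

Thus $\eta\le C\sqrt{1+\log\kappa}\,\|g\|/\sigma$, and Lemma 2(ii) completes the proof. ∎

The natural unit for the value of $r$ lives is $r\|g\|$. Relative to this unit, the error vanishes when $\kappa r/\sigma\to0$. To the same accuracy, $V(u,v)-V(u,s)$ does not depend on the common addition $u$, which is the independence axiom. In the Poisson case with $r$ fixed, it suffices that $\log\kappa=o(N)$.

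Theorem 1 places a restriction on the attitude to risk. The next theorem needs no value function and applies to every admissible ordering.

**Theorem 2.** *Fix $p\in(0,1)$. Let $\succcurlyeq$ be admissible, let $B$ be $(\sigma,A)$-diffuse, and let $2\le r\le\sigma/C$. Put $\varepsilon=C\sqrt{r/\sigma}$. There is a critical-level function $g$ with $\|g\|=1$ such that, for all additions $v,s$ of size at most $r$,*

$$G(v)-G(s)>\varepsilon(|v|+|s|)\ \Longrightarrow\ v\succcurlyeq_p s,$$

$$G(v)-G(s)>\varepsilon(|v|+|s|)+C\ \Longrightarrow\ v\succ_p s.$$

Proof. An indicator has standard deviation at most $1/2$. By (D1), adding one person changes $P_w$ by at most $A/(2\sigma)$, and the second differences of $P_w$ are at most $A/(2\sigma^2)$ in absolute value. The same bounds hold for the probability of being strictly better than $w$.

First, indifference classes are small. By Strong Pareto, $(B,s,a)\succcurlyeq w$ implies $(B,s,b)\succ w$. Removing the last person on each side gives

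$$\Pr[(B,s)\sim w]\le A/\sigma.\tag{2}$$

Second, for every addition $s$ there is a benchmark $w$ with

$$p-2A/\sigma\le P_w(s)<p.\tag{3}$$

To see this, let $Y=\{w\in X:P_w(s)<p\}$, which is an upper set. Since $X$ is countable and totally preordered, $(B,s)$ is at least as good as every element of $X\setminus Y$ with probability at least $p$. On that event, $(B,s)$ lies in $Y$ or in the top indifference class of $X\setminus Y$, if there is one. By (2), $\Pr[(B,s)\in Y]\ge p-A/\sigma>0$. This probability equals $\sup_{w\in Y}P_w(s)$, which proves (3).

Put $\delta=3Ar/\sigma$. We may assume $\delta\le p(1-p)/2$. Call $w$ *relevant* if $|P_w(\emptyset)-p|\le\delta$. By (3), there is a relevant benchmark $w_0$.

Let $g_w$ be the function that Lemma 2 associates with the indicator of being at least as good as $w$, and put $\mu=\|g_{w_0}\|$. The indicator for $w_0$ has mean absolute deviation $2P_{w_0}(\emptyset)(1-P_{w_0}(\emptyset))\ge p(1-p)$. Hence (D2) and Lemma 2(i) give

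$$\mu\ge\frac{p(1-p)}{3A\sigma}.\tag{4}$$

If $w$ is relevant, the upper contour sets of $w$ and $w_0$ are nested and differ by a set of probability at most $2\delta$. By (D1), their marginal values differ by at most $A\sqrt{2\delta}/\sigma$. Passing to least concave majorants does not increase this uniform distance. Lemma 2(ii) and (4) therefore give, for every relevant $w$ and $|v|\le r$,

$$\Big|P_w(v)-P_w(\emptyset)-\sum_ig_{w_0}(v_i)\Big|\le\Big(\frac{Ar}{\sigma^2}+\frac{A\sqrt{2\delta}}\sigma\Big)|v|\le\frac\varepsilon2\,\mu|v|.$$

Add a sufficiently small positive multiple of $x-a$ to $g_{w_0}/\mu$, renormalize, and extend affinely. This gives a critical-level function $g$ with $\|g\|=1$ and $\|g-g_{w_0}/\mu\|\le\varepsilon/2$. Thus, for every relevant $w$,

$$P_w(v)-P_w(s)\ge\mu\big[G(v)-G(s)-\varepsilon(|v|+|s|)\big].\tag{5}$$

If $s\succ_p v$, then $P_w(s)\ge p>P_w(v)$ for some $w$. Both probabilities are within $Ar/(2\sigma)$ of $P_w(\emptyset)$, so $w$ is relevant. By (5), $G(v)-G(s)<\varepsilon(|v|+|s|)$. This proves the first implication.

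For the second, choose $w$ as in (3). It is relevant. By (4) and (5),

$$P_w(v)\ge P_w(s)+C\mu\ge p$$

provided that $C\ge6A^2/(p(1-p))$. Since $P_w(s)<p$, we have $v\succ_p s$. ∎

The function $g$ depends on the ordering, the background, and $p$. In this sense, an ordering that rejects independence retains the freedom to let unaffected people determine its critical level and priority weights. Up to the stated error, it has no other freedom in ranking small additions. The next theorem shows that this is not enough.

**Theorem 3.** *Put $r=(m+1)t$. In each of the following cases, no admissible SWO satisfies No Repugnant Addition, No Sadistic Addition, and Non-Fragility at scale $t$.*

*(i) Additions are ranked by $\succcurlyeq_p$, the background is $(\sigma,A)$-diffuse, and $\sigma\ge Ct$.*

*(ii) Additions are ranked by expected value, the background is $(\sigma,A)$-diffuse, and $\sigma\ge C\kappa_r t$.*

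*(iii) Additions are ranked by expected value, the background is Poisson with scale $\sigma$, and $\sigma\ge Ct\sqrt{1+\log\kappa_r}$.*

Proof. All six additions in the three judgments have size at most $r$. In each case, Theorem 1 or Theorem 2 provides a critical-level function $g$, normalized so that $\|g\|=1$, with the following property: if adding $v$ is strictly better than adding $s$, and both have size at most $r$, then $G(v)\ge G(s)-t/2$.

Suppose the three judgments hold. Non-Fragility gives $qg(b)+g(a)\ge-1/2$. Since $g$ is increasing and $g(a)\le0$, either $g(b)=1$ or $g(a)=-1$. In both cases, $qg(b)\ge1/2$.

No Sadistic Addition gives

$$mg(1)\ge g(a)-\tfrac12\ge-\tfrac32\ge-3qg(b).$$

No Repugnant Addition gives

$$mg(2)\le qg(b)-g(a)+\tfrac12\le4qg(b).$$

By concavity,

$$g(b)\le(b-1)g(2)-(b-2)g(1)\le\frac{(7b-10)q}{m}\,g(b)<g(b),$$

which is a contradiction. ∎

Theorem 3 uses no sign axioms, and its background is fixed before the ordering is chosen. I now show that the restrictions on uncertainty, scale, and tail ratio are all needed.

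Write $T_c(u)=\sum_i(u_i-c)$. Both constructions below use $T_0$ and $T_2$, together with the following observation.

**Lemma 3.** *Let $B$ be $(\sigma,A)$-diffuse or known. There is an event $\mathcal E$ on which $T_0(B)$ and $T_2(B)$ are within $C\sigma$ of their means, and which has the following property. If every outcome of adding $v$ on $\mathcal E$ is strictly better than every outcome of adding $s$ on $\mathcal E$, then $v\succ_p s$.*

Proof. The known case is trivial. Otherwise, let $\mathcal E$ be the event that both deviations are at most $C\sigma$. By (D2) and Markov's inequality, $\Pr[\mathcal E]>\max\{p,1-p\}$ for large $C$. Since $T_0-T_2$ is twice the population size, $K$ takes finitely many values on $\mathcal E$. Let $w$ be the worst outcome of adding $v$ on $\mathcal E$. Then $P_w(v)\ge\Pr[\mathcal E]>p$, while $P_w(s)\le1-\Pr[\mathcal E]<p$. ∎

**Theorem 4.** *In each of the following cases, there is an admissible SWO, depending on $B$ and $t$, that satisfies Extended Continuity and the three judgments at scale $t$.*

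*(i) The background is known, and $t$ is arbitrary.*

*(ii) Additions are ranked by $\succcurlyeq_p$, the background is $(\sigma,A)$-diffuse, and $t\ge C\sigma$.*

*(iii) Additions are ranked by expected value, the background is Poisson with scale $\sigma$, and $t\le\sigma$. Here the value function can be chosen so that $\kappa_r\le\exp(C\sigma^2/t^2)$, where $r=(m+1)t$.*

Proof. For $\alpha,\beta>0$, consider the SWO represented by

$$W(u)=\alpha\exp\big(T_2(u)/t\big)-\beta\exp\big(-T_0(u)/t\big).$$

At each population size, $W$ is a continuous and strictly increasing function of total well-being. Adding a negative life lowers both $T_0$ and $T_2$. Hence the SWO is admissible and satisfies Extended Continuity.

Put $V_0(v)=\exp(T_2(v)/t)-\exp(-T_0(v)/t)$. The choice of $q$ gives $q(b-2)+a-2\ge1$. Direct substitution yields

$$V_0(qt*b)>1>V_0(mt*2,\,t*a),$$

$$V_0(mt*1)=0>V_0(t*a),$$

$$V_0(qt*b,\,t*a)>0=V_0(\emptyset).$$

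These six values do not depend on $t$.

For (i) and (ii), take $\alpha=\exp(-ET_2(B)/t)$ and $\beta=\exp(ET_0(B)/t)$. If $B$ is known, then $W(B,v)=V_0(v)$. If $B$ is diffuse and $t/\sigma$ is large, then on the event of Lemma 3, $W(B,v)$ is as close as we wish to $V_0(v)$ for each of the six additions. Lemma 3 gives the three judgments.

For (iii), choose $\alpha$ and $\beta$ so that each of the two exponential terms of $W(B)$ has expectation 1. Then $V=V_0$, and the three judgments hold.

It remains to bound the tail ratio. Each term has the form $\exp(\sum_x\xi_xK_x)/E\exp(\sum_x\xi_xK_x)$ with $|\xi_x|\le C/t$. Its fourth moment is

$$\exp\Big(\sum_x\lambda_x\big[e^{4\xi_x}-1-4(e^{\xi_x}-1)\big]\Big)\le\exp(C\sigma^2/t^2).$$

An addition of size at most $r$ multiplies each term by at most $C$. Since $t\le\sigma$, it follows that $E\,W(B,v)^4\le\exp(C\sigma^2/t^2)$ for $|v|\le r$.

On the other hand, $V(e_b)-V(\emptyset)\ge1/t$. By (D1), $\operatorname{sd}W(B)\ge\sigma/(At)\ge1/A$. Since $EW(B)=0$, Hölder's inequality gives

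$$E|W(B)|\ge\frac{(\operatorname{sd}W(B))^3}{(E\,W(B)^4)^{1/2}}\ge\exp(-C\sigma^2/t^2).$$

The bound on $\kappa_r$ follows. ∎

Theorems 3(iii) and 4(iii) together determine the price of escaping the dilemma. For a Poisson background and $t\le\sigma/C$, the infimum of the tail ratios compatible with the three judgments lies between

$$\exp\Big(\frac{\sigma^2}{Ct^2}\Big)\quad\text{and}\quad\exp\Big(\frac{C\sigma^2}{t^2}\Big).$$

For a fixed $t$, this is exponential in the expected number of uncertain people.

The orderings in Theorem 4 are tailored to the background. One might suspect that any *fixed* ordering becomes additive once the background is large, as averagism does. The last theorem refutes this. Its construction adapts the digit-interleaving order of Morton (1966).

**Theorem 5.** *There is one admissible SWO satisfying Extended Continuity with the following property. Let $B$ be $(\sigma,A)$-diffuse, or let $B$ be known and put $\sigma=1$. For every $r\ge C\sigma$ and every critical-level function $g$ with $\|g\|=1$, there are additions $v,s$ of size at most $r$ such that*

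$$v\succ_p s\qquad\text{and}\qquad G(s)-G(v)\ge r/C.$$

Proof. For a non-zero integer $n$, let $\nu(n)$ be the exponent of 2 in $n$, and put $\nu(0)=0$. Let $\varphi$ be the continuous function with $\varphi(0)=0$ and slope $10^{\nu(n)}$ on each interval $[n-1,n]$. Define the SWO by

$$W(u)=\varphi(T_0(u))+\varphi(T_2(u)).$$

As in Theorem 4, it is admissible and satisfies Extended Continuity. If $h=2^k$ and $i$ is an odd multiple of $h$, then

$$\varphi(i)-\varphi(i-1)=10^k,\qquad\varphi(i+h-1)-\varphi(i)=\sum_{l=0}^{k-1}2^{k-1-l}10^l<\frac{10^k}8.\tag{6}$$

Consider additions consisting of at most $r/2$ people at $a$ and at most $r/2$ people at $b$. The vectors $(a,a-2)$ and $(b,b-2)$ are linearly independent. Hence there are constants $c_0,C_0>0$, depending only on $a$ and $b$, with the following property. For large $r$, the points $(ET_0(B,v),ET_2(B,v))$ come within $C_0$, in each coordinate, of every point of some axis-parallel square of side $c_0r$.

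Choose $h=2^k$ with $c_0r/8<h\le c_0r/4$. The square contains $[i-h,i+h]\times[j-h,j+h]$ for some odd multiples $i,j$ of $h$. Choose additions $v,s,s'$ whose points are within $C_0$ of, respectively,

$$\Big(i+\frac h8,\ j+\frac h8\Big),\qquad\Big(i-\frac h8,\ j+\frac{7h}8\Big),\qquad\Big(i+\frac{7h}8,\ j-\frac h8\Big).$$

Since $r\ge C\sigma$, on the event of Lemma 3 the realized values of $(T_0,T_2)$ are within $h/8-1$ of these targets. On that event, $W(B,v)\ge\varphi(i)+\varphi(j)$, whereas (6) gives

$$W(B,s)\le\varphi(i-1)+\varphi(j+h-1)<\varphi(i)+\varphi(j).$$

The same argument applies to $s'$. Hence $v\succ_p s$ and $v\succ_p s'$.

Now choose real numbers $\alpha,\beta$ such that $g(x)=\alpha x+\beta(x-2)$ at $x=a$ and $x=b$. Then $\alpha+\beta>0$, and $|\alpha|+|\beta|\ge1/(b-a+2)$. On our additions, $G=\alpha T_0+\beta T_2$. Up to errors of at most $2C_0(|\alpha|+|\beta|)$, the differences $G(s)-G(v)$ and $G(s')-G(v)$ equal $h(3\beta-\alpha)/4$ and $h(3\alpha-\beta)/4$. Since

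$$\max\{3\beta-\alpha,\ 3\alpha-\beta\}=\alpha+\beta+2|\alpha-\beta|\ge|\alpha|+|\beta|,$$

one of these differences is at least $(h/4-2C_0)/(b-a+2)\ge r/C$. ∎

Theorems 2 and 5 locate the boundary. Under quantile evaluation, every admissible ordering is approximately additive when $r/\sigma$ is small. One and the same ordering is far from additive whenever $r/\sigma$ is large. For arbitrary admissible orderings, what matters is the uncertainty about the unaffected population, and its size alone guarantees nothing.

## 4. Conclusion

This study compared orderings that keep independence with orderings that give it up. For additions on a finite grid that are small relative to a diffuse uncertainty about unaffected people, the difference largely disappears. Under quantile evaluation, or under expected value with a moderate tail ratio, every admissible ordering approximately follows critical-level generalized utilitarianism. It must therefore give up one of the three judgments against repugnance, sadism, and fragility. The judgments can be restored by exact knowledge of the background, by sufficiently large additions, or by an extreme concern for improbable backgrounds. Several issues remain.

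First, the constants depend on the grid, and the number of people at every level of the grid must be uncertain. A version for a continuum of levels would need further assumptions about the lowest levels, where orderings such as leximin concentrate their concern.

Second, the errors are measured against the largest absolute marginal value of a life. The theorems do not determine comparisons whose stakes are negligible in that unit, such as lexicographic tie-breaking. I also do not know whether the rate $\sqrt{r/\sigma}$ in Theorem 2 is optimal, although the threshold at which additivity fails is.

Third, I have considered expected value and quantiles only. It would be useful to know exactly which attitudes to risk lead to the same conclusion.

Finally, Theorems 4 and 5 show that the choice between the two classes is a real one for decisions whose scale exceeds our uncertainty about everyone else. Arguments for giving up independence may be best tested on decisions of that size.

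## References

Arrhenius, G. (2000). An impossibility theorem for welfarist axiologies. *Economics and Philosophy* 16, 247–266.

Arrhenius, G. (2011). The impossibility of a satisfactory population ethics. In *Descriptive and Normative Approaches to Human Behavior*. World Scientific.

Blackorby, C., W. Bossert, and D. Donaldson (2005). *Population Issues in Social Choice Theory, Welfare Economics, and Ethics*. Cambridge University Press.

Blackorby, C., and D. Donaldson (1984). Social criteria for evaluating population change. *Journal of Public Economics* 25, 13–33.

Bobkov, S. G., and C. Houdré (1997). Isoperimetric constants for product probability measures. *Annals of Probability* 25, 184–205.

Machina, M. J. (1982). "Expected utility" analysis without the independence axiom. *Econometrica* 50, 277–323.

Manski, C. F. (1988). Ordinal utility models of decision making under uncertainty. *Theory and Decision* 25, 79–104.

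Morton, G. M. (1966). *A Computer Oriented Geodetic Data Base and a New Technique in File Sequencing*. IBM technical report.

Myerson, R. B. (1998). Population uncertainty and Poisson games. *International Journal of Game Theory* 27, 375–392.

Ng, C. T., and K. Nikodem (1993). On approximately convex functions. *Proceedings of the American Mathematical Society* 118, 103–108.

Parfit, D. (1984). *Reasons and Persons*. Oxford University Press.

Pomatto, L., P. Strack, and O. Tamuz (2020). Stochastic dominance under independent noise. *Journal of Political Economy* 128, 1877–1900.

Sakamoto, N. (2025). How to avoid both the repugnant and sadistic conclusions without dropping standard axioms in population economics. arXiv:2501.09981.

Spears, D., and M. Budolfson (2021). Repugnant conclusions. *Social Choice and Welfare* 57, 567–588.

Tarsney, C. (2020). Exceeding expectations: Stochastic dominance as a general decision theory. Global Priorities Institute working paper.

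Tarsney, C., and T. Thomas (2024). Non-additive axiologies in large worlds. *Ergo*, doi:10.3998/ergo.5714. Earlier version: arXiv:2010.06842.
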